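# Competing against the best nearest neighbor rule on new data, in every metric space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the prediction of a new response in $[0,1]$ under squared loss. The benchmark is the best $k$-nearest neighbor rule over all $k$ and over $L$ arbitrary metrics, each rule being trained on all $n$ observations. We prove oracle inequalities with leading constant one that involve no notion of dimension. For exchangeable data, with no further assumption, the residual term is of order $L^{3/2}/n$ up to logarithmic factors. For i.i.d. data whose conditional variance exceeds a known positive constant, it is of order $\log(nL)/n$. This order is optimal when $L$ is at least a power of $n$ and $\log L\le n$. The second result extends to every finite family of linear rules with bounded total absolute weight. Both results rest on a leave-one-out inequality that holds for every individual vector of responses.

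**Keywords:** aggregation, nearest neighbors, sharp oracle inequality, leave-one-out prediction

## 1 Introduction

A nearest neighbor rule depends on two choices: the metric and the number of neighbors. Dalalyan and Salmon [9] asked whether one can do almost as well as the best such choice, given $L$ metrics on an arbitrary set. Their target was an oracle inequality with leading constant one and a residual term of order $\log(nL)/n$. They worked with Gaussian noise of known covariance and measured the error at the design points. For that setting there is now a well-developed theory of aggregation of affine estimators [19, 10, 8, 5, 20].

Nearest neighbor rules are mostly used to predict at a *new* point, under an unknown noise distribution. We address the question in this form, keeping the leading constant one and the arbitrary metrics.

The usual approach is to split the sample, after which the optimal rates for aggregating fixed functions apply [24, 1, 18]. The competitors are then trained on fewer than $n$ points, and the resulting increase in their risk can be much larger than $\log(nL)/n$. Cross-validation avoids the split. For the choice of $k$ in $\mathbb R^d$, the bounds with leading constant one in [13, Ch. 8] and [2] have residual terms of order $\sqrt{\log n/n}$.

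Another route is to bound a sum of leave-one-out errors and use exchangeability [15, 11, 21, 12]. The closest result to ours is due to Høgsgaard, Rebeschini and Wegel [16]. They prove a deterministic leave-one-out inequality, with leading constant one, for exponential weights on a dictionary of *fixed* functions. We follow their scheme of comparing the leave-one-out weights with the full-data weights.

Two obstacles appear when the competitors are trained on the data. First, changing one response changes the predictions of a competitor at many other points. Two competitors that agree everywhere may react differently to this change, so the strong convexity of the loss no longer pays for the instability of the weights. Second, in a general metric space a single observation may be a neighbor of all the others. Such points are called hubs [22]. Stone's lemma [23] limits their influence in $\mathbb R^d$, but it has no general analogue, and even the consistency of the rule needs additional assumptions [6, 14].

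Our results are the following.

- Theorem 1 is a sharp leave-one-out inequality for affine filters with bounded row and column sums. It holds for every vector of responses in $[0,1]$. The strategy, shown in Figure 1, corrects each *pair* of filters by a term whose gain pays for the instability of their relative weight.
- Theorem 2 removes the column condition for nearest neighbor filters. It makes no assumption on the points, the metrics or the responses in $[0,1]$. Its price is polynomial in $L$ and $\log n$.
- Theorem 3 removes the column condition for all linear rules with bounded row sums, at a price logarithmic in their number. It requires i.i.d. data and a known lower bound on the noise variance.

> **Input:** filters $(b_\lambda)_{\lambda\in\Lambda}$, an index $i$, and the responses $(y_l)_{l\ne i}$.
> **Output:** a prediction $\hat g_i$ of $y_i$.
> **Parameters:** a prior $\pi$ on $\Lambda$ and a temperature $\beta>0$.
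>
> 1. For each $\lambda$, fill in the missing response with $b_{\lambda,i}(y)$. Call the completed vector $y^{\lambda,i}$.
> 2. Form the probability vector $w^i_\lambda\propto\pi_\lambda\exp\big(-\|y^{\lambda,i}-b_\lambda(y^{\lambda,i})\|^2/\beta\big)$.
> 3. For each pair $(\lambda,\mu)$, compute the corrected prediction $g_{\lambda\mu,i}$ defined in (5).
> 4. Return $\hat g_i=\sum_{\lambda,\mu}w^i_\lambda w^i_\mu\,g_{\lambda\mu,i}$.

**Fig. 1.** Exponential weighting with pairwise corrections.

**Outline.** Section 2 reduces prediction to a leave-one-out problem. Section 3 states the oracle inequalities, Section 4 gives lower bounds, and Section 5 lists what remains open. The three theorems are proved in the Appendix.

## 2 Notation and background

We observe $(X_1,Y_1),\dots,(X_n,Y_n)$ in $\mathcal X\times[0,1]$ and must predict $Y_{n+1}$ from $X_{n+1}$. Here $\mathcal X$ is any measurable space, and all metrics and rules are measurable. The $m=n+1$ pairs are exchangeable. Rules may be randomized.

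We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The entrywise product is $\circ$, and $e_1,\dots,e_m$ is the canonical basis. *Row sums* and *column sums* always mean sums of absolute values.

### 2.1 Oracle inequalities

The risk of a rule $\hat f$ is
$$R(\hat f)=\mathbb E\big(Y_{n+1}-\hat f(X_{n+1})\big)^2 .$$
Given a finite family $(\hat f_\lambda)_{\lambda\in\Lambda}$, we want to bound $R(\hat f)-\min_\lambda R(\hat f_\lambda)$. For i.i.d. data, this is also the difference of the mean integrated squared errors in estimating the regression function.

Call a map $g:[0,1]^m\to\mathbb R^m$ *blind* if, for every $i$, the coordinate $g_i(y)$ does not depend on $y_i$. Such maps also appear in self-supervised denoising [4]. Suppose that a blind map is built from $X_1,\dots,X_m$ in a way that commutes with relabeling the points. Then $\hat f(X_{n+1})=g_m(Y)$ uses only the available data, and exchangeability gives
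$$R(\hat f)=\frac1m\,\mathbb E\|Y-g(Y)\|^2,\qquad Y=(Y_1,\dots,Y_m)^\top. \tag{1}$$
All our constructions commute with relabeling.

### 2.2 Nearest neighbor filtering

Let $d_1,\dots,d_L$ be metrics on $\mathcal X$. We append an independent uniform tag to each $X_i$ and break distance ties in favor of the smaller tag. The rule $\hat f_{k,\ell}$ averages the responses of the $k$ training points closest to the query for $d_\ell$, where $1\le k\le n$.

Let $A_{k,\ell}$ be the $m\times m$ matrix whose $(i,l)$ entry is $1/k$ if $X_l$ is one of the $k$ nearest neighbors of $X_i$ among the other points, and $0$ otherwise. The map $y\mapsto A_{k,\ell}\,y$ is blind, and the rule associated with it by (1) is $\hat f_{k,\ell}$. The row sums of $A_{k,\ell}$ equal one. Its column sums can be as large as $n/k$.

### 2.3 General linear smoothing

A *linear rule* predicts $\sum_{i\le n}W_i(x;X_1,\dots,X_n)Y_i$ at the point $x$, and is invariant under permutations of the training sample. It is *$\rho$-bounded* if $\sum_i|W_i|\le\rho$. Nearest neighbor, partitioning and Nadaraya–Watson rules with nonnegative kernels are $1$-bounded. Predicting each of the $m$ points from the others turns a $\rho$-bounded rule into a matrix with zero diagonal and row sums at most $\rho$.

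We will also need affine filters $b_\lambda(y)=A_\lambda y+a_\lambda$, with residuals $r_\lambda(y)=y-b_\lambda(y)$. For $\rho,\kappa\ge1$, consider the following condition.

**[H($\rho,\kappa$)]** Every $A_\lambda$ has zero diagonal, row sums at most $\rho$ and column sums at most $\kappa$. Every $a_\lambda$ satisfies $\|a_\lambda\|_\infty\le\rho$.

By Schur's test, this condition implies $\|A_\lambda\|\le\sqrt{\rho\kappa}$.

## 3 Main results

We first define the corrected predictions used in Figure 1. Assume H($\rho,\kappa$) and set
$$t=\frac1{8\sqrt{\rho\kappa}},\qquad \gamma=\frac{c_0}{\kappa^3},$$
where $c_0>0$ depends only on $\rho$ and is fixed in Lemma 2.

Fix a pair $(\lambda,\mu)$ and write
$$C=I-A_\lambda,\qquad H=A_\mu-A_\lambda,\qquad r=r_\lambda(y),\qquad h=b_\mu(y)-b_\lambda(y).$$
Thus $r$ and $h$ are affine in $y$, with linear parts $C$ and $H$. Define
$$P=(I-t^2\,C\circ C)^{-1},\quad u_l=\|He_l\|^2,\quad q=P^\top u,\quad \omega=P(r\circ r),\quad s=H^\top r. \tag{2}$$
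Let $Q$ be the solution of the linear equation
$$Q=H^\top H+t^2C^\top(\operatorname{diag}(q)+Q)\,C. \tag{3}$$
Both $P$ and $Q$ are well defined because $t\|C\|\le1/2$.

Recall that $y^{\lambda,i}=y-r_ie_i$ does not depend on $y_i$. We obtain two blind maps by evaluating $r,h,\omega,s$ at this point:
$$\Psi_i=\big[tQr-H^\top h-t^2C^\top(\operatorname{diag}(q)+Q)r\big]_i(y^{\lambda,i}),\qquad \Phi_i=\big[H(\omega\circ s)\big]_i(y^{\lambda,i}). \tag{4}$$
With $\operatorname{clip}$ denoting the projection onto $[0,1]^m$, the corrected predictor is
$$g_{\lambda\mu}=\operatorname{clip}\Big(b_\lambda+\tfrac13\big(\tfrac12h+t^2\Psi+\gamma\Phi\big)\Big). \tag{5}$$
The transposed matrices let a point borrow from the points that have it as a neighbor. The symmetrization $A+A^\top-A^\top A$ of [9] has the same feature and was our starting point.

Below, $\pi$ is a probability vector on the finite set $\Lambda$ with positive entries, and $\mathcal K$ is the Kullback–Leibler divergence.

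**Theorem 1.** *Assume* H($\rho,\kappa$)*. There is a constant $c_\rho$, depending only on $\rho$, with the following property. For $\beta\ge c_\rho\kappa^{3/2}$, the map $\hat g$ of Figure 1 is blind, and for every $y\in[0,1]^m$,*
$$\|y-\hat g(y)\|^2\le\min_p\Big\{\sum_\lambda p_\lambda\|y-b_\lambda(y)\|^2+\beta\,\mathcal K(p,\pi)\Big\},$$
*where $p$ ranges over the probability vectors on $\Lambda$.*

The next theorem allows arbitrary hubs. Say that a matrix is *of nearest neighbor type* if, for each $i$, its $i$-th row is a convex combination of the $i$-th rows of the matrices $A_{k,\ell}$. This covers weights that decrease with the rank of the neighbor, and choices of $k$ and $\ell$ that vary from point to point.

**Theorem 2.** *There is an absolute constant $c$ such that the following holds. Take any $m=n+1$ points, any $L$ metrics, and any finite family $(A_\lambda)$ of matrices of nearest neighbor type. Then there is a blind map $\hat g$ such that, for every $y\in[0,1]^m$,*
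$$\|y-\hat g(y)\|^2\le\min_\lambda\Big\{\|y-A_\lambda y\|^2+cL^{3/2}\log^{5/2}(2n)\log\frac1{\pi_\lambda}\Big\}.$$
*In particular, there is a rule $\hat f$ such that, for all exchangeable data with responses in $[0,1]$,*
$$R(\hat f)\le\min_{k,\ell}R(\hat f_{k,\ell})+\frac{cL^{3/2}\log^{5/2}(2n)\log(nL)}{n+1}.$$

When the responses are noisy, the dependence on the number of metrics becomes logarithmic, and the nearest neighbor structure is no longer needed.

**Theorem 3.** *Let $(\hat f_\lambda)_{\lambda\in\Lambda}$ be any finite family of $\rho$-bounded linear rules, with $\rho\ge1$, and let $0<\sigma\le1/2$. There is a rule $\hat f$, depending on $\sigma$, such that for all i.i.d. data with responses in $[0,1]$ and $\operatorname{Var}(Y_1\mid X_1)\ge\sigma^2$ almost surely,*
$$R(\hat f)\le\min_\lambda\Big\{R(\hat f_\lambda)+\frac{c'_\rho}{\sigma^{11}}\,\frac{\log(1/\pi_\lambda)}{n+1}\Big\}.$$
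*The constant $c'_\rho$ depends only on $\rho$. In particular, under these assumptions one can compete against the best nearest neighbor rule over $L$ arbitrary metrics with residual term $c'_1\sigma^{-11}\log(nL)/(n+1)$.*

In finite-dimensional normed spaces, the logarithmic rate holds without any noise assumption.

**Proposition 1.** *Let $d_1,\dots,d_L$ be induced by norms on $\mathbb R^d$. There is a rule $\hat f$ such that, for all exchangeable data with almost surely distinct features and responses in $[0,1]$,*
$$R(\hat f)\le\min_{k,\ell}R(\hat f_{k,\ell})+\frac{c_1 5^{3d/2}\log(nL)}{n+1}.$$

*Proof.* We use Stone's cone argument [23]. For any norm $|\cdot|$, a volume comparison splits the unit sphere into at most $5^d$ pieces, within each of which all distances are less than one. If $x,z$ lie in the cone generated by one piece and $0<|x|\le|z|$, then $|x-z|<|z|$.

Translate these cones to a design point. Each of them contains at most $k$ points having the vertex among their $k$ nearest neighbors. Hence H($1,5^d$) holds. Apply Theorem 1 with the uniform prior, and then (1). ∎

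*Remark 1.* All the rules are explicit. Given the matrices $A_\lambda$, they use a number of arithmetic operations and exponentials that is polynomial in $n$ and $|\Lambda|$.

*Remark 2.* Suppose that the design is fixed and the $Y_i$ are independent with means $f_i$. Every blind map satisfies
$$\mathbb E\|Y-g(Y)\|^2=\mathbb E\|f-g(Y)\|^2+\sum_i\operatorname{Var}Y_i.$$
Theorems 1 and 2 therefore also give sharp oracle inequalities for denoising bounded data with the zero-diagonal filters of [9, Section 2.3]. The variances may be unequal and unknown.

*Remark 3.* We do not use Theorem 1 of [9]. Its proof relies on $\|(I-A)^\top(I-A)Y\|\le\|(I-A)Y\|$, which nearest neighbor matrices can violate. For example, take two points, zero signal, identity covariance, and the single matrix $A$ that swaps the two responses. The symmetrized matrix is $2A-I$, and its risk is five times that of $A$. For homoscedastic Gaussian noise, a sharp inequality for general matrices of bounded spectral norm is proved in [5].

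## 4 Lower bounds

The logarithmic residual term cannot be improved when there are many metrics. The proof adapts the usual argument for fixed dictionaries [24].

**Proposition 2.** *Let $n\ge20$ and $8\le L\le e^n$. There are $L$ metrics on $[0,1]^L$ with the following property. For every rule $\hat f$, there is an i.i.d. model with binary responses and conditional variance at least $3/16$ under which*
$$R(\hat f)-\min_{k,\ell}R(\hat f_{k,\ell})\ge\frac{\log L}{400\,n}-\frac{10}n.$$

*Proof.* Let $X$ be uniform on $[0,1]^L$ and let $d_\ell(x,x')=|x_\ell-x'_\ell|+\mathbf 1\{x\ne x'\}$. In model $\ell$, the regression function is
$$f_\ell(x)=\tfrac12+\delta\big(x_\ell-\tfrac12\big),\qquad \delta^2=\frac{\log L}{4n}.$$
It takes values in $[1/4,3/4]$. Distinct functions $f_\ell$ are at squared $L^2$ distance $\delta^2/6$.

The divergence of each sample distribution from the one with $f\equiv1/2$ is at most $n\delta^2/3=(\log L)/12$. By Fano's inequality, every test of $\ell$ has average error probability at least $1/2$. Hence, in some model $\ell$, the mean integrated squared error of $\hat f$ is at least $\delta^2/48$.

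In that model, consider $\hat f_{k,\ell}$ with $k=\lfloor n/20\rfloor$. Its conditional variance is at most $1/(4k)\le10/n$. Its conditional bias is at most $\delta$ times the mass of the ball reaching the $k$-th neighbor. This mass has the $\mathrm{Beta}(k,n+1-k)$ law, whose second moment is at most $1/100$. The claim follows from $1/48-1/100\ge1/100$. ∎

Some bound on the size of the filters is necessary in Theorem 1.

**Proposition 3.** *For odd $m$ there are two blind affine filters with the following property. For every blind map $g$, there is $y\in\{0,1\}^m$ on which one of the two filters has zero loss while $\|y-g(y)\|^2\ge m/8$.*

*Proof.* Write $m=2k+1$ and let $b_{j,i}(y)=j-\sum_{l\ne i}y_l$ for $j\in\{k,k+1\}$. Filter $j$ has zero loss on the vectors with $j$ ones. Each vector in either of these two sets differs in one coordinate from $k+1$ vectors of the other set. On such a pair, $g$ makes the same prediction at that coordinate, and its two squared errors add up to at least $1/2$. The average loss of $g$ over the two sets is thus at least $(k+1)/4$. ∎

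## 5 Conclusion and outlook

For bounded responses and a fixed number of metrics, one can predict as well as the best full-sample nearest neighbor rule, up to an additive term of order $1/n$ times a power of $\log n$. This holds in every metric space and for every exchangeable distribution. For i.i.d. data with noise variance bounded below, the term is of order $\log(nL)/n$.

We have not obtained a logarithmic dependence on $L$ when the metrics are arbitrary *and* the noise may vanish. Whether this is possible is the main question left open. Our risk bounds hold in expectation, and we have not studied deviations. The powers of $\kappa$ and $\sigma$ are not optimized, and the procedures have not been tested numerically.

## A Proof of Theorem 1

### Preliminaries

The symbol $\lesssim$ hides factors that depend only on $\rho$. Fix $y\in[0,1]^m$ and a pair $(\lambda,\mu)$. A superscript $(i)$ means evaluation at $y^{\lambda,i}$. For instance, $r^{(i)}=r-r_iCe_i$.

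Put $K=4\sqrt{\rho\kappa}$, so that $t=1/(2K)\le1/8$. Condition H($\rho,\kappa$) has the following consequences.

- We have $\|C\|\le K$ and $\|H\|\le K$.
- The matrices $C$ and $H$ have row sums $\lesssim1$ and column sums $\lesssim\kappa$.
- We have $\|r\|_\infty\lesssim1$ and $\|r^{(i)}\|_\infty\lesssim1$.

Write $v=r\circ r$ and $\Gamma=C\circ C$. The row and column sums of $t^2\Gamma$ are at most $t^2K^2=1/4$. Hence $P=\sum_{j\ge0}(t^2\Gamma)^j$ dominates $I$ entrywise and has row and column sums at most $4/3$. It follows that
$$v\le\omega,\qquad t^2P\Gamma v\le\omega,\qquad q_i=u_i+t^2\sum_lC_{li}^2q_l,\qquad 0\le q_i\le\tfrac43K^2. \tag{6}$$

The instability of the relative weight of $\lambda$ and $\mu$ will be controlled by $\|h\|^2$ and by
$$T=\sum_l\omega_lu_l=\sum_iq_iv_i,\qquad S=\sum_l\omega_ls_l^2 .$$

### Auxiliary results

The first correction gains a multiple of $T$. The idea is that a small value of $h$, for a large matrix $H$, constrains the responses, and this constraint can be used for prediction.

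**Lemma 1.** $\ \|r-t^2\Psi\|^2\le\|r\|^2-\tfrac78t^2T+\tfrac18\|h\|^2$.

*Proof.* Define
$$F=\begin{pmatrix}H\\ t\operatorname{diag}(q)^{1/2}C\end{pmatrix},\qquad \varphi=\begin{pmatrix}h\\ t\operatorname{diag}(q)^{1/2}r\end{pmatrix}.$$
The vector $\varphi$ is affine in $y$ with linear part $F$. By (6),
$$\|Fe_i\|^2=q_i,\qquad \|\varphi\|^2=\|h\|^2+t^2T,\qquad \|F\|^2\le\tfrac43K^2 .$$

Let $O$ be the map from $\mathbb R^m$ into the square-summable sequences in $\mathbb R^{2m}$ given by
$$Ox=(Fx,\ tFCx,\ t^2FC^2x,\ \dots).$$
Then $\|O\|^2\le\frac{16}9K^2\le1/(2t^2)$. Moreover $Ox$ is the sequence $tOCx$ with $Fx$ placed in front, so
$$\|Ox\|^2=\|Fx\|^2+t^2\|OCx\|^2. \tag{7}$$
Thus $O^\top O$ solves (3), and $Q=O^\top O$.

Let $\psi$ be the sequence $tOr$ with $\varphi$ placed in front. It is affine in $y$ with linear part $O$. Set
$$\chi=\psi-tOr,\qquad \zeta_i=Oe_i-tOCe_i,$$
so that $\chi^{(i)}=\chi-r_i\zeta_i$. We have $O^\top\chi=F^\top\varphi+t^2C^\top Qr-tQr$. Comparing with (4) gives
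$$\Psi_i=-\langle Oe_i,\chi^{(i)}\rangle=-\langle Oe_i,\chi\rangle+r_i\langle Oe_i,\zeta_i\rangle. \tag{8}$$

We now use two identities. Substituting $\psi=\chi+tOr$ into $\|\psi\|^2=\|\varphi\|^2+t^2\|Or\|^2$ gives
$$2t\langle\chi,Or\rangle=\|\varphi\|^2-\|\chi\|^2.$$
Substituting $tOCe_i=Oe_i-\zeta_i$ into (7) gives
$$2\langle Oe_i,\zeta_i\rangle=q_i+\|\zeta_i\|^2.$$
With $Z=\sum_iv_i\|\zeta_i\|^2$, formula (8) therefore yields
$$2\langle r,\Psi\rangle=\frac{\|\chi\|^2-\|\varphi\|^2}t+T+Z,\qquad \|\Psi\|^2\le2\|O\|^2\big(\|\chi\|^2+Z\big)\le\frac{\|\chi\|^2+Z}{t^2}.$$
Consequently,
$$\|r-t^2\Psi\|^2\le\|r\|^2-t^2T+t\|\varphi\|^2-(t-t^2)\|\chi\|^2.$$
The lemma follows from $\|\varphi\|^2=\|h\|^2+t^2T$ and $t\le1/8$. ∎

The second correction gains a multiple of $S$, at the cost of a fraction of the first gain.

**Lemma 2.** *If $c_0$ is small enough, depending only on $\rho$, then*
$$\|r-\gamma\Phi\|^2\le\|r\|^2-\gamma S+\tfrac38t^2T.$$

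*Proof.* The quantity $\sqrt{\omega_l}$ is a Euclidean seminorm of $r$. By the triangle inequality and (6),
$$\sum_i\Big(\sqrt{\omega_l^{(i)}}-\sqrt{\omega_l}\Big)^2\le\sum_iv_i\sum_jP_{lj}C_{ji}^2=(P\Gamma v)_l\le\frac{\omega_l}{t^2}\lesssim\kappa\omega_l .$$
Hence $\omega_l^{(i)}\lesssim\kappa\omega_l$ and $\sum_i(\omega_l^{(i)}-\omega_l)^2\lesssim\kappa^2\omega_l^2$. Also $s_l^{(i)}-s_l=-r_i(C^\top He_l)_i$, so that $\sum_i(s_l^{(i)}-s_l)^2\lesssim\kappa u_l$.

Let
$$E_{il}=\omega_l^{(i)}s_l^{(i)}-\omega_ls_l=(\omega_l^{(i)}-\omega_l)s_l+\omega_l^{(i)}(s_l^{(i)}-s_l).$$
The preceding bounds give
$$\Big(\sum_iE_{il}^2\Big)^{1/2}\lesssim\kappa\omega_l|s_l|+\kappa^{3/2}\omega_l\sqrt{u_l}.$$
By the Cauchy–Schwarz inequality, first in $i$ and then in $l$,
$$V:=\sum_{i,l}|H_{il}E_{il}|\lesssim\kappa\sqrt{ST}+\kappa^{3/2}T. \tag{9}$$

Write $\Phi=H(\omega\circ s)+\varepsilon$, where $\varepsilon_i=\sum_lH_{il}E_{il}$. Both at $y$ and at $y^{\lambda,i}$ we have $\omega_l\lesssim1$ and $|s_l|\lesssim\kappa$. Therefore $\|\varepsilon\|_\infty\lesssim\kappa$, while $\|\varepsilon\|_1\le V$. Furthermore, $\langle r,H(\omega\circ s)\rangle=S$ and $\|H(\omega\circ s)\|^2\lesssim\kappa S$. For some $c_2$ depending only on $\rho$, we get
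$$\|r-\gamma\Phi\|^2\le\|r\|^2-2\gamma S+c_2\gamma V+c_2\gamma^2\kappa(S+V).$$

By (9), $(c_2+1)V\le S/2+c_3\kappa^2T$ for some $c_3$ depending only on $\rho$. If $c_2c_0\le1/2$, then $c_2\gamma\kappa\le1/2$, and the right-hand side above is at most
$$\|r\|^2-\gamma S+c_3c_0T/\kappa.$$
Since $t^2=1/(64\rho\kappa)$, it suffices to require in addition that $c_3c_0\le3/(512\rho)$. ∎

Define
$$\mathcal G_{\lambda\mu}=\tfrac18\|h\|^2+\tfrac12t^2T+\gamma S.$$
The parallelogram identity gives $\|r-h/2\|^2=\frac12\|r_\lambda\|^2+\frac12\|r_\mu\|^2-\frac14\|h\|^2$. We average this with Lemmas 1 and 2. The squared norm is convex, and clipping does not increase the distance to $y$. Hence
$$\|y-g_{\lambda\mu}\|^2\le\tfrac56\|r_\lambda\|^2+\tfrac16\|r_\mu\|^2-\tfrac13\mathcal G_{\lambda\mu}. \tag{10}$$

The last lemma shows that this gain controls the effect of hiding a response. Put
$$\Delta_{\lambda,i}=\|r_\lambda(y^{\lambda,i})\|^2-\|r_\lambda(y)\|^2=-2r_i(C^\top r)_i+r_i^2\|Ce_i\|^2 .$$

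**Lemma 3.** *We have $|\Delta_{\lambda,i}|\lesssim\kappa$ and $\sum_i(\Delta_{\lambda,i}-\Delta_{\mu,i})^2\lesssim\kappa^3\mathcal G_{\lambda\mu}$.*

*Proof.* The first claim follows from $|(C^\top r)_i|\lesssim\kappa$ and $\|Ce_i\|^2\lesssim\kappa$. The same two bounds hold for $C'=C-H$ and $r'=r-h$, which correspond to $\mu$.

Since $C^\top r-C'^\top r'=s+C'^\top h$,
$$\Delta_{\lambda,i}-\Delta_{\mu,i}=-2r_i\big(s_i+(C'^\top h)_i\big)-2h_i(C'^\top r')_i+r_i^2\big(\|Ce_i\|^2-\|C'e_i\|^2\big)+(r_i^2-r_i'^2)\|C'e_i\|^2 .$$
Therefore
$$|\Delta_{\lambda,i}-\Delta_{\mu,i}|\lesssim|r_is_i|+|(C'^\top h)_i|+\kappa|h_i|+|r_i|\sqrt{\kappa u_i}.$$
Using $v\le\omega$, the sum of the squares is $\lesssim S+\kappa^2\|h\|^2+\kappa T\lesssim\kappa^3\mathcal G_{\lambda\mu}$. ∎

### End of the proof

Neither $w^i$ nor $g_{\lambda\mu,i}$ depends on $y_i$, so $\hat g$ is blind. Introduce the full-data weights $w_\lambda\propto\pi_\lambda\exp(-\|r_\lambda(y)\|^2/\beta)$. Then $w^i_\lambda\propto w_\lambda\exp(-\Delta_{\lambda,i}/\beta)$.

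By Lemma 3, $|\Delta_{\lambda,i}|\le\beta$ if $c_\rho$ is large enough. On $[-1,1]$ the exponential function is $e$-Lipschitz and at least $1/e$. Thus
$$\eta_i:=\sum_\lambda\frac{(w^i_\lambda)^2}{w_\lambda}-1\le e^4\operatorname{Var}_{\lambda\sim w}\Big(\frac{\Delta_{\lambda,i}}\beta\Big)=\frac{e^4}{2\beta^2}\sum_{\lambda,\mu}w_\lambda w_\mu(\Delta_{\lambda,i}-\Delta_{\mu,i})^2,$$
and in particular $\eta_i\le e^4$.

Apply the Cauchy–Schwarz inequality under $w\otimes w$, and use $|y_i-g_{\lambda\mu,i}|\le1$:
$$(y_i-\hat g_i)^2\le(1+\eta_i)^2\sum_{\lambda,\mu}w_\lambda w_\mu(y_i-g_{\lambda\mu,i})^2\le\sum_{\lambda,\mu}w_\lambda w_\mu(y_i-g_{\lambda\mu,i})^2+(2+e^4)\eta_i .$$
Summing over $i$, and using (10) and Lemma 3, we find $c_4$ depending only on $\rho$ such that
$$\|y-\hat g\|^2\le\sum_\lambda w_\lambda\|r_\lambda\|^2-\Big(\frac13-\frac{c_4\kappa^3}{\beta^2}\Big)\sum_{\lambda,\mu}w_\lambda w_\mu\mathcal G_{\lambda\mu}.$$
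The last term can be dropped when $c_\rho^2\ge3c_4$. Finally, $w$ minimizes $p\mapsto\sum_\lambda p_\lambda\|r_\lambda\|^2+\beta\mathcal K(p,\pi)$, and $\mathcal K(w,\pi)\ge0$. This proves Theorem 1. ∎

## B Proof of Theorem 2

To predict on a subset $E$ of the indices, we may treat the responses outside $E$ as constants and absorb them into the offsets $a_\lambda$. Only the column sums within $E$ then matter. We find suitable subsets by a peeling argument familiar from sparse graphs [3].

Let $J=\{\min(2^j,n):0\le j\le\lceil\log_2n\rceil\}$ and
$$\bar A=2\sum_{\ell=1}^L\sum_{k\in J}A_{k,\ell}.$$
For each $k\le n$ there is $k'\in J$ with $k\le k'\le2k$, and then $A_{k,\ell}\le2A_{k',\ell}$ entrywise. Hence every matrix of nearest neighbor type is dominated entrywise by $\bar A$. The row sums of $\bar A$ equal $\bar\rho=2L|J|$.

For any nonempty set $U$ of indices, $\sum_{i,l\in U}\bar A_{il}\le\bar\rho|U|$. So the set
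$$E=\Big\{l\in U:\sum_{i\in U}\bar A_{il}\le2\bar\rho\Big\}$$
contains more than half of $U$. Start from $U=\{1,\dots,m\}$, remove $E$, and repeat. This partitions the indices into at most $1+\log_2m$ layers, which do not depend on $y$.

On a layer $E$, the map $y_E\mapsto(A_\lambda y)_E$ is affine, with offsets in $[0,1]$ determined by the responses outside $E$. These maps satisfy H($1,2\bar\rho$). Apply Theorem 1 on each layer, with $\beta=c_1(2\bar\rho)^{3/2}$. The resulting map $\hat g$ is blind. Taking $p$ to be the point mass at $\lambda$ on every layer and summing gives
$$\|y-\hat g(y)\|^2\le\|y-A_\lambda y\|^2+(1+\log_2m)\,\beta\log(1/\pi_\lambda).$$
This proves the first claim. The second follows from (1), with the uniform prior on the $nL$ pairs $(k,\ell)$. ∎

## C Proof of Theorem 3

Large column sums can only come from entries $A_{il}$ that are much larger in absolute value than $A_{li}$. We show that such asymmetry allows the filter to be improved, and we spend the improvement on discarding a small random fraction of these entries.

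The inadmissibility of nonsymmetric linear estimators of a Gaussian mean goes back to Cohen [7]. Here we need an improvement that is quantitative, blind, and independent of the unknown variances.

### An auxiliary result

Put $\rho'=1+\rho$ and $\epsilon=\sigma^2/(2\rho'^2)\le1/32$.

**Lemma 4.** *Let $A$ have zero diagonal and row sums at most $\rho$. There are zero-diagonal matrices $B$ and $\tilde N$, depending only on $A$, $\rho$ and $\sigma$, with the following properties. The row sums of $B$ are at most $\rho$ and its column sums are at most $\rho/\epsilon$. For every random $Y\in[0,1]^m$ with independent coordinates of variance at least $\sigma^2$,*
$$\mathbb E\|Y-(B+\tilde N)Y\|^2+\frac{\sigma^2\epsilon^3}{16}\|\tilde N\|_F^2\le\mathbb E\|Y-AY\|^2 .$$

*Proof.* Let $N_{il}=A_{il}\mathbf 1\{|A_{li}|<\epsilon|A_{il}|\}$ and $B=A-N$. Then $|B_{il}|\le\min(|A_{il}|,|A_{li}|/\epsilon)$, which gives the row and column bounds.

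The matrix $W=N^\top-N$ is antisymmetric. Since $N$ and $N^\top$ have disjoint supports, $\|W\|_F=\sqrt2\,\|N\|_F$. Set
$$C=I-A,\qquad \alpha=\epsilon/2,\qquad \tau=\epsilon^2/2,\qquad G=I-(I+\tau W)^{-1}.$$
Let $D$ be the diagonal part of $GC$, and define
$$\tilde N=N+\alpha(G-D)C.$$
Its diagonal vanishes because $C_{ll}=1$. Write $x=\|N\|_F$ and $z=\|GC\|_F$. We have $\|D\|_F\le z$ and $\|DC\|_F\le\rho'z$. As $\alpha(1+\rho')\le1$,
$$\|\tilde N\|_F^2\le2(x^2+z^2). \tag{11}$$

Let $r=CY$. The residual of $B+\tilde N$ is $\tilde r=r-\alpha(G-D)r$. With $\xi=(I+\tau W)^{-1}r$, we have $r=\xi+Gr$, and $Gr=\tau W\xi$ is orthogonal to $\xi$. Hence $\langle r,Gr\rangle=\|Gr\|^2$, and
$$\|\tilde r\|^2-\|r\|^2\le-2\alpha(1-\alpha)\|Gr\|^2+2\alpha\sum_lD_{ll}r_l^2+2\alpha^2\|Dr\|^2. \tag{12}$$
Independence gives $\mathbb E\|Gr\|^2\ge\sigma^2z^2$ and $\mathbb Er_l^2\ge\sigma^2$. Moreover $|r_l|\le\rho'$, so $\|Dr\|^2\le\rho'^2z^2$.

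To bound the middle term, use $G=\tau W-\tau WG$. It gives
$$D_{ll}=-\tau\|Ne_l\|^2+\tau\sum_iN_{li}A_{il}-\tau(WGC)_{ll}.$$
By the definition of $N$, $\sum_{l,i}|N_{li}A_{il}|\le\epsilon x^2$. By the Cauchy–Schwarz inequality, $\sum_l|(WGC)_{ll}|\le\sqrt2\,xz$. Since $\rho'^2\epsilon=\sigma^2/2$,
$$\sum_lD_{ll}\,\mathbb Er_l^2\le-\tfrac12\tau\sigma^2x^2+\sqrt2\,\tau\rho'^2xz .$$

Insert these bounds in (12), and use $\alpha\le1/64$ and $2\alpha\rho'^2=\sigma^2/2$:
$$\mathbb E\|\tilde r\|^2-\mathbb E\|r\|^2\le\alpha\big(-\sigma^2z^2-\tau\sigma^2x^2+2\sqrt2\,\tau\rho'^2xz\big).$$
The cross term in parentheses is at most
$$\frac{\sigma^2z^2}2+\frac{4\tau^2\rho'^4x^2}{\sigma^2}=\frac{\sigma^2z^2}2+\frac{\tau\sigma^2x^2}2 .$$
The expected loss therefore decreases by at least $\alpha\tau\sigma^2(x^2+z^2)/2$. Together with (11), this proves the lemma. ∎

### End of the proof

Condition on $X_1,\dots,X_m$, including their tags. The responses are then independent, with variances at least $\sigma^2$. Let $A_\lambda$ be the matrix of $\hat f_\lambda$, and let $B_\lambda$ and $\tilde N_\lambda$ be given by Lemma 4.

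Put $\nu=1+\lceil16/(\sigma^2\epsilon^3)\rceil$. Give each index $i$ a color $\theta_i$, uniform on $\{1,\dots,\nu\}$ and independent of everything else. Using inverse-probability weighting [17], define
$$b^*_{\lambda,i}=(B_\lambda Y)_i+\frac\nu{\nu-1}\sum_{l:\ \theta_l\ne\theta_i}(\tilde N_\lambda)_{il}Y_l .$$
Given $Y$, the second term has mean $(\tilde N_\lambda Y)_i$ and variance at most $\sum_l(\tilde N_\lambda)_{il}^2/(\nu-1)$. By Lemma 4 and the choice of $\nu$,
$$\mathbb E\|Y-b^*_\lambda\|^2\le\mathbb E\|Y-(B_\lambda+\tilde N_\lambda)Y\|^2+\frac{\|\tilde N_\lambda\|_F^2}{\nu-1}\le\mathbb E\|Y-A_\lambda Y\|^2. \tag{13}$$

Let $E$ be a color class. On $E$, the vector $b^*_\lambda$ equals $(B_\lambda)_{EE}Y_E$ plus an offset determined by the colors and the responses outside $E$. The coordinates of $Y_E-(B_\lambda)_{EE}Y_E$ lie in $[-\rho',\rho']$. Projecting each offset onto this interval therefore does not increase the loss. After this projection, the filters on $E$ satisfy H($\rho',\rho/\epsilon$).

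Apply Theorem 1 on each color class, with $\beta=c_{\rho'}(\rho/\epsilon)^{3/2}$. We obtain a blind map $\hat g$ such that, for every $\lambda$,
$$\|Y-\hat g(Y)\|^2\le\|Y-b^*_\lambda\|^2+\nu\beta\log(1/\pi_\lambda).$$
Here $\nu\lesssim\sigma^{-8}$ and $\beta\lesssim\sigma^{-3}$. Take expectations, use (13), and integrate over the design. The construction commutes with relabeling the colored points, so (1) applies to $\hat g$ as well as to each $A_\lambda$. This proves Theorem 3. ∎
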